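# A Rank Uncertainty Principle for Generic Point-Wise Powers, and Exponents That Violate It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini, Karbasi, and Marvasti proposed to reduce the dimension of a data matrix by finding a point-wise power of it that has low rank. We ask how low the ranks of two such powers can be at the same time. We prove that if the ratio of the two exponents avoids one fixed countable set, then for every nonsingular nonnegative $n\times n$ matrix the product of the two ranks is at least $n$. This bound is optimal up to an absolute constant for each such ratio. The exceptional set cannot be removed, or reduced to the rational numbers: for the ratios $\ln 3/\ln 2$ and $-1$, among others, there are nonsingular positive matrices for which both ranks are $n^{o(1)}$. Assuming Schanuel's conjecture, we show that such a collapse is possible only when the ratio is a quotient of logarithms of positive algebraic numbers.**

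***Index Terms*—Hadamard power, identifiability, low-rank matrix, point-wise operator, transcendence degree.**

## I. Introduction

A point-wise nonlinearity can hide the low rank of a matrix completely. In the model of Amini, Karbasi, and Marvasti [1], one observes an $n\times n$ matrix $\mathbf B=\mathbf A^{\odot p}$, obtained by raising the entries of a low-rank matrix $\mathbf A$ to an unknown real power $p$. The exponent is then sought through the roots of $\det(\mathbf B^{\odot x})$. Their analysis rests on the bound

$$\operatorname{rank}(\mathbf A^{\odot j})\le\binom{k+j-1}{j},\qquad k=\operatorname{rank}(\mathbf A),\tag{1}$$

valid for positive integers $j$. One exponent of low rank thus produces an arithmetic progression of them.

We study the opposite inequality. Suppose that $\mathbf B$ is nonnegative and nonsingular, and that $x\neq0$. We prove that

$$\operatorname{rank}(\mathbf B^{\odot x})\cdot\operatorname{rank}(\mathbf B^{\odot\alpha x})\ \ge\ n\tag{2}$$

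for every real $\alpha$ outside a countable set. This set does not depend on $\mathbf B$, $x$, or $n$, so the matrix may be designed with full knowledge of $\alpha$. We also show that (2) is tight up to a constant, and that it fails by more than any polynomial for a dense set of positive irrational ratios. All ranks in this paper are exact ranks. Two settings from [1] illustrate the results.

### A. Recovering an Unknown Exponent

Suppose that a nonsingular $\mathbf B$ has two explanations, $\mathbf B=\mathbf A_1^{\odot p_1}=\mathbf A_2^{\odot p_2}$, with nonnegative $\mathbf A_i$ and nonzero $p_i$. If both ranks are below $\sqrt n$, we show that $p_1/p_2$ belongs to a finite set depending only on $n$. If $n$ is a square and ranks up to $3\sqrt n$ are allowed, every ratio other than $0$ and $1$ occurs.

One might hope that, for very small ranks, the only ambiguities are the rational ones explained by (1). This is false. For each $\varepsilon>0$ there are instances in which the promise $\operatorname{rank}(\mathbf A)\le n^{\varepsilon}$ does not determine $p$ even up to a rational factor.

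### B. Path-Loss Matrices

In sensor localization, the received powers form a point-wise power of the matrix of squared distances. We show that, outside a fixed countable set of path-loss exponents, this matrix (with zero diagonal) has rank at least $n/(D+2)$ for every placement of $n\ge2$ distinct sensors in $\mathbb R^D$.

### C. Related Work

Guillot, Khare, and Rajaratnam [2] study the point-wise functions that send *all* positive semidefinite matrices of a given rank to matrices of bounded rank. Statements about individual matrices are known for special families. Jain [3] treats real powers of $[1+x_ix_j]$, and Horvat, Orbanić, and Kavkler [4] treat integer powers of squared-distance matrices. Park [5] proves that certain kernels built from an irrational power of a polynomial in the inner product have finite rank only on finite subsets of the sphere. Bukh [6] shows that arithmetic relations among the entries govern the rank of matrices with few distinct entries. We are not aware of an earlier bound of the form (2), or of any earlier polynomial lower bound of this kind for arbitrary nonnegative matrices.

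The proof of (2) uses the transcendence theorem of Bays, Kirby, and Wilkie [7], together with Hadamard products of varieties [8]. Lemma 1 below is an analogue of Kneser's theorem on sumsets. We claim no novelty for it, and its proof follows the pattern used by Draisma, Rau, and Yuen [9] for amoebas. The new step is Lemma 2, which converts a violation of (2) into a failure of transcendence.

Our examples are built from classical objects: Latin square schemes [10], the Gram matrix of permutation operators [11], and the signed permutation action of Berele and Regev [12].

Section II defines the extremal quantity that we study, and Section III bounds it. Section IV gives numerical instances, and Section V lists what remains open.

## II. Notations and Statement of the Problem

### A. Notations

For a nonnegative matrix $\mathbf A$ and real $x$, the matrix $\mathbf A^{\odot x}$ has entry $a_{i,j}^x$ where $a_{i,j}>0$, and entry $0$ where $a_{i,j}=0$. The point-wise and Kronecker products are denoted by $\odot$ and $\otimes$, and $\mathbf J$ is the all-ones matrix. We use the standard inequality

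$$\operatorname{rank}(\mathbf M\odot\mathbf M')\le\operatorname{rank}(\mathbf M)\operatorname{rank}(\mathbf M').\tag{3}$$

The *generic rank* of $\mathbf A$ is

$$\rho(\mathbf A)=\max_{x\in\mathbb R}\operatorname{rank}(\mathbf A^{\odot x}).$$

Each minor of $\mathbf A^{\odot x}$ is a real exponential sum in $x$, so it either vanishes identically or has finitely many real roots. The maximum is therefore attained at all but finitely many $x$. In particular, $\rho(\mathbf A\otimes\mathbf C)=\rho(\mathbf A)\rho(\mathbf C)$. For an $n\times n$ matrix $\mathbf B$, the function $T_{\mathbf B}(x)=\det(\mathbf B^{\odot x})$ of [1] is not identically zero exactly when $\rho(\mathbf B)=n$.

For a tuple $y$ of complex numbers, $\operatorname{td}(y)$ is the transcendence degree of $\mathbb Q(y)$ over $\mathbb Q$. For $y\in\mathbb R_{>0}^m$ we write $y^\alpha=(y_1^\alpha,\dots,y_m^\alpha)$. Such a tuple is *multiplicatively independent* if $\ln y_1,\dots,\ln y_m$ are linearly independent over $\mathbb Q$.

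A real number is *exponentially algebraic* if it is a coordinate of a real solution, with nonzero Jacobian determinant, of a system

$$f_i(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})=0,\qquad 1\le i\le m,$$

where the $f_i$ are polynomials with integer coefficients. There are only countably many such numbers. All other real numbers are *exponentially transcendental*.

*Problem Statement:* For $\alpha\ne0$ and positive integers $k,r$, estimate

$$R_\alpha(k,r)=\sup\big\{\rho(\mathbf A):\ \operatorname{rank}(\mathbf A)\le k,\ \operatorname{rank}(\mathbf A^{\odot\alpha})\le r\big\},$$

where $\mathbf A$ ranges over nonnegative matrices of all sizes.

By passing to a submatrix, one sees that $R_\alpha(k,r)$ is also the supremum of the orders of nonsingular nonnegative matrices $\mathbf B$ with $\operatorname{rank}(\mathbf B^{\odot x})\le k$ and $\operatorname{rank}(\mathbf B^{\odot\alpha x})\le r$ for some $x\ne0$. Note that $R_\alpha(k,r)=R_{1/\alpha}(r,k)$.

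The matrix $\mathbf C_s=[i+j]_{s\times s}$ is a basic example. Its rank is at most $2$, and $\rho(\mathbf C_s)=s$ because $\mathbf C_s^{\odot(-1)}$ is a nonsingular Cauchy matrix. Together with (1), this gives $R_{b/a}(a+1,b+1)=\infty$ for all positive integers $a,b$.

## III. Main Results

### A. A Lower Bound for Generic Powers

Let $\mathbb G^m=(\mathbb C\setminus\{0\})^m$, with coordinate-wise multiplication. Varieties are closed in $\mathbb G^m$, and bars denote Zariski closure. The stabilizer of a variety $Z$ is the algebraic group $\operatorname{Stab}(Z)=\{t:tZ=Z\}$.

*Lemma 1:* Let $X,Y\subseteq\mathbb G^m$ be irreducible varieties and let $Z=\overline{XY}$. If $\operatorname{Stab}(Z)$ is finite, then $\dim Z=\dim X+\dim Y$.

*Proof:* The variety $Z$ is irreducible, of dimension at most $\dim X+\dim Y$. Assume that the inequality is strict. For a smooth point $z$ of a variety $V$, put

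$$L_zV=\{(v_1/z_1,\dots,v_m/z_m):v\in T_zV\}.$$

This space does not change when $V$ and $z$ are translated by the same element of $\mathbb G^m$.

By Chevalley's theorem, $XY$ contains a dense open set $Z_0$ of smooth points of $Z$. Fix $z\in Z_0$. By the theorem on the dimension of fibers, the set $\{x\in X:zx^{-1}\in Y\}$ contains an irreducible curve $C$. For every smooth point $x$ of $C$, the translate $zx^{-1}C$ lies in $Z$ and passes through $z$. Hence $L_xC\subseteq L_zZ$.

Some coordinate function is nonconstant on $C$, and so has a zero $P$ on the smooth projective model of $C$. Thus

$$v=(\operatorname{ord}_Px_1,\dots,\operatorname{ord}_Px_m)$$

is a nonzero integer vector. If the linear form with coefficients $c_1,\dots,c_m$ vanishes on $L_zZ$, then the differential $\sum_ic_i\,dx_i/x_i$ vanishes on $C$. Its residue at $P$ is $\sum_ic_iv_i$, which is therefore zero. It follows that $v\in L_zZ$.

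Consequently, the closed subsets $\{z\in Z_0:v\in L_zZ\}$, for $v\in\mathbb Z^m\setminus\{0\}$, cover $Z_0$. An irreducible complex variety is not a countable union of proper closed subsets, so a single $v$ works on all of $Z_0$.

The derivation $\sum_iv_iz_i\,\partial/\partial z_i$ then maps the ideal of $Z$ into itself. For $F$ in this ideal and $z\in Z$, all derivatives of the entire function $s\mapsto F(z_1e^{sv_1},\dots,z_me^{sv_m})$ vanish at $s=0$. So $(e^{sv_1},\dots,e^{sv_m})\in\operatorname{Stab}(Z)$ for every $s\in\mathbb C$, a contradiction. ■

The next lemma holds for every exponent.

*Lemma 2:* Let $\mathbf A$ be nonnegative, with $\operatorname{rank}(\mathbf A)\le k$ and $\operatorname{rank}(\mathbf A^{\odot\alpha})\le r$, where $k,r\ge1$. If $\rho(\mathbf A)>kr$, then there are $m\ge1$ and a multiplicatively independent $y\in\mathbb R_{>0}^m$ such that

$$\operatorname{td}(y)+\operatorname{td}(y^\alpha)\le m-1.\tag{4}$$

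If $\rho(\mathbf A)>kr\max\{k,r\}$, then $y$ can be chosen so that either $m=1$ or (4) is strict.

*Proof:* The positive entries of $\mathbf A$ generate a finitely generated torsion-free multiplicative group. Let $g=(g_1,\dots,g_d)$ be a basis of this group. Write each positive entry as a Laurent monomial in $g$, and replace $g$ by a variable $t\in\mathbb G^d$, keeping the zero entries. The resulting matrix $\mathbf M(t)$ satisfies

$$\mathbf M(g^x)=\mathbf A^{\odot x},\qquad \mathbf M(tt')=\mathbf M(t)\odot\mathbf M(t').\tag{5}$$

For a point $w$ of a torus, let $\operatorname{Loc}(w)$ be the common zero set of the Laurent polynomials with algebraic coefficients that vanish at $w$. These polynomials form a prime ideal over an algebraically closed field. Hence $\operatorname{Loc}(w)$ is irreducible, of dimension $\operatorname{td}(w)$. For a coordinate projection $\pi$ we have $\overline{\pi(\operatorname{Loc}(w))}=\operatorname{Loc}(\pi(w))$. Set

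$$X=\operatorname{Loc}(g),\qquad Y=\operatorname{Loc}(g^\alpha),\qquad Z=\overline{XY}.$$

The minors of $\mathbf M(t)$ are Laurent polynomials with integer coefficients. So $\mathbf M(t)$ has rank at most $k$ on all of $X$, and at most $r$ on all of $Y$. By (3) and (5), its rank is at most $kr$ on $XY$, and hence on $Z$. Since $\rho(\mathbf A)>kr$, we conclude that $Z\ne\mathbb G^d$.

Let $H$ be the identity component of $\operatorname{Stab}(Z)$. It is a proper subtorus. A change of the basis $g$ acts on the whole construction by a monomial automorphism of $\mathbb G^d$, and every subtorus can be made a coordinate subtorus in this way. We may therefore assume that $H=\{1\}^m\times\mathbb G^{d-m}$ with $m\ge1$. Then

$$Z=Z'\times\mathbb G^{d-m},$$

where $Z'\subsetneq\mathbb G^m$ has finite stabilizer.

Let $y=(g_1,\dots,g_m)$, $X'=\operatorname{Loc}(y)$, and $Y'=\operatorname{Loc}(y^\alpha)$. Projecting to the first $m$ coordinates gives $Z'=\overline{X'Y'}$. By Lemma 1,

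$$\operatorname{td}(y)+\operatorname{td}(y^\alpha)=\dim Z'\le m-1.$$

For the last assertion, suppose that $m\ge2$ and $\dim Z'=m-1$. At least one of $X',Y'$ is infinite. Call it $W'$, and let $W$ be the corresponding member of $\{X,Y\}$. The irreducible variety $\overline{Z'W'}$ contains the hypersurfaces $wZ'$ for $w\in W'$. These are not all equal, because $\operatorname{Stab}(Z')$ is finite. Hence $\overline{Z'W'}=\mathbb G^m$, and so $\overline{ZW}=\mathbb G^d$. By (3) and (5), $\mathbf M(t)$ has rank at most $kr\max\{k,r\}$ for every $t$. Thus $\rho(\mathbf A)\le kr\max\{k,r\}$. ■

*Theorem 1:* Let $\alpha$ be exponentially transcendental. For every nonnegative matrix $\mathbf A$ and every real $x$,

$$\operatorname{rank}(\mathbf A^{\odot x})\le\operatorname{rank}(\mathbf A)\cdot\operatorname{rank}(\mathbf A^{\odot\alpha}).\tag{6}$$

Equivalently, $R_\alpha(k,r)\le kr$ for all $k,r$. Moreover, for each fixed pair $(k,r)$, only finitely many real $\alpha\neq0$ satisfy $R_\alpha(k,r)>kr$.

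*Proof:* We use [7, Theorem 1.1]: if $\alpha$ is exponentially transcendental and $y\in\mathbb R_{>0}^m$ is multiplicatively independent, then $\mathbb Q(\alpha,y,y^\alpha)$ has transcendence degree at least $m$ over $\mathbb Q(\alpha)$. It follows that

$$\operatorname{td}(y)+\operatorname{td}(y^\alpha)\ge\operatorname{td}(y,y^\alpha)\ge m.$$

So (4) is impossible, and Lemma 2 gives (6) for $\mathbf A\ne\mathbf 0$. The case $\mathbf A=\mathbf 0$ is trivial.

Now fix $k$ and $r$. We have $R_\alpha(k,r)>kr$ exactly when there are a nonnegative square matrix $\mathbf A$ of order $kr+1$ and a real $x$ with

$$\operatorname{rank}(\mathbf A)\le k,\qquad\operatorname{rank}(\mathbf A^{\odot\alpha})\le r,\qquad\det(\mathbf A^{\odot x})\ne0.$$

This is a first-order condition on $\alpha$ in the structure $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem [13], every subset of $\mathbb R$ defined by such a condition is a finite union of points and intervals. Our set is countable by (6), so it is finite. ■

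*Remark 1:* For $x=1+\alpha$, inequality (6) is just (3). The theorem says that the same bound holds at every exponent. Applying it to $\mathbf A=\mathbf B^{\odot x}$ and the exponent $1/x$ gives (2).

*Corollary 1:* For each $n$ there is a finite set $F_n\subset\mathbb R$ with the following property. Suppose that a nonsingular $n\times n$ matrix equals both $\mathbf A_1^{\odot p_1}$ and $\mathbf A_2^{\odot p_2}$, where the $\mathbf A_i$ are nonnegative and $p_1p_2\ne0$. If $\operatorname{rank}(\mathbf A_1)\operatorname{rank}(\mathbf A_2)<n$, then $p_1/p_2\in F_n$.

*Proof:* Here $\mathbf A_2=\mathbf A_1^{\odot p_1/p_2}$ and $\rho(\mathbf A_1)=n$. Let $F_n$ be the union of the finite sets in Theorem 1 over the pairs with $kr<n$. ■

*Corollary 2:* Let $\alpha$ be exponentially transcendental, and let $z_1,\dots,z_n\in\mathbb R^D$ be distinct, with $n\ge2$. The matrix with zero diagonal and off-diagonal entries $\|z_i-z_j\|^{2\alpha}$ has rank at least $n/(D+2)$.

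*Proof:* The matrix $\mathbf A=[\|z_i\|^2+\|z_j\|^2-2\langle z_i,z_j\rangle]$ has rank at most $D+2$. By a theorem of Schoenberg [14], the matrix $\mathbf A^{\odot1/2}$ of Euclidean distances between $n\ge2$ distinct points is nonsingular. Apply (6) with $x=1/2$. ■

*1) The Circulant Case:* Circulant matrices receive special treatment in [1]. For them, Theorem 1 becomes a nonlinear counterpart of the uncertainty principle of Donoho and Stark [15]. We write $\hat f$ for the discrete Fourier transform of $f$.

*Corollary 3:* Let $\alpha$ be exponentially transcendental and let $n$ be prime. Every nonconstant $f:\mathbb Z_n\to\mathbb R_{>0}$ satisfies

$$|\operatorname{supp}\hat f|\cdot|\operatorname{supp}\widehat{f^\alpha}|\ge n.$$

*Proof:* For $\mathbf A=[f(i-j)]$, the rank of $\mathbf A^{\odot x}$ is $|\operatorname{supp}\widehat{f^x}|$. We have $\widehat{f^x}(j)=\sum_cc^x\,\widehat{1_{E_c}}(j)$, where $c$ runs over the values of $f$ and $E_c=f^{-1}(c)$. Each $E_c$ is nonempty and proper. Since $1+z+\dots+z^{n-1}$ is irreducible over $\mathbb Q$, none of the numbers $\widehat{1_{E_c}}(j)$ is zero. For large $x$ the largest $c$ dominates, so $\rho(\mathbf A)=n$. Apply (6). ■

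### B. Tightness for Every Exponent

*Theorem 2:* Let $\alpha\notin\{0,1\}$ be real. For every integer $q\ge1$ there is a positive symmetric matrix $\mathbf A$ of order $q^2$ with

$$\operatorname{rank}(\mathbf A)\le3q,\qquad\operatorname{rank}(\mathbf A^{\odot\alpha})\le3q,\qquad\rho(\mathbf A)=q^2.$$

Furthermore, $R_\alpha(k,r)\ge kr/50$ for all $k,r\ge2$.

*Proof:* Index the rows and columns by $\mathbb Z_q^2$. Let $\mathbf E_1,\mathbf E_2,\mathbf E_3$ be the zero-one matrices whose entry at $((i,j),(i',j'))$ is $1$ when $i=i'$, when $j=j'$, and when $i+j=i'+j'$, respectively. Each has rank $q$, and each contains the all-ones vector in its column space. Hence every linear combination of $\mathbf J,\mathbf E_1,\mathbf E_2,\mathbf E_3$ has rank at most $3q$. Off the diagonal, the supports of $\mathbf E_1,\mathbf E_2,\mathbf E_3$ are disjoint.

For $0\le t\le1$, let

$$\mathbf A=2\mathbf J+\mathbf E_1+\mathbf E_2-t\,\mathbf E_3.$$

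Its diagonal entries equal $4-t$, and its other entries lie in $\{3,\,2,\,2-t\}$. Comparing entries gives

$$\mathbf A^{\odot\alpha}=2^\alpha\mathbf J+(3^\alpha-2^\alpha)(\mathbf E_1+\mathbf E_2)+\big((2-t)^\alpha-2^\alpha\big)\mathbf E_3+h(t)\,\mathbf I,$$

where

$$h(t)=(4-t)^\alpha-2\cdot3^\alpha-(2-t)^\alpha+2\cdot2^\alpha.\tag{7}$$

At the endpoints,

$$h(0)=4^\alpha-2\cdot3^\alpha+2^\alpha,\qquad h(1)=-(3^\alpha-2\cdot2^\alpha+1).$$

The function $u\mapsto u^\alpha$ is strictly convex or strictly concave on $(0,\infty)$, so these two numbers are nonzero and of opposite signs. Choose $t\in(0,1)$ with $h(t)=0$. Both rank bounds follow. Since $4-t>3$, the matrix $(4-t)^{-x}\mathbf A^{\odot x}$ tends to $\mathbf I$ as $x\to\infty$. Thus $\rho(\mathbf A)=q^2$.

For the last assertion we may assume $k\le r$, replacing $\alpha$ by $1/\alpha$ if necessary. If $k\le5$, the matrix $\mathbf C_r$ gives $R_\alpha(k,r)\ge r\ge kr/5$. If $k\ge6$, put

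$$q=\lfloor k/6\rfloor\ge\frac{k}{11},\qquad s=\Big\lfloor\frac{r}{3q}\Big\rfloor\ge\frac{2r}{9q},$$

where the last inequality uses $r/(3q)\ge2$. The matrix $\mathbf A\otimes\mathbf C_s$ has rank at most $6q\le k$. Its point-wise power $\alpha$ has rank at most $3qs\le r$. Its generic rank is $q^2s\ge2kr/99$. ■

Theorems 1 and 2 together give, for all but countably many $\alpha$,

$$\frac{kr}{50}\le R_\alpha(k,r)\le kr\qquad\text{for all }k,r\ge2.\tag{8}$$

### C. Exponents With No Polynomial Bound

Let $S_d$ be the group of permutations of $[d]=\{1,\dots,d\}$. For a sequence $w=(w_1,w_2,\dots)$, define a matrix indexed by $S_d$ by

$$\mathbf W_d(w)_{\sigma,\tau}=\prod_{c}w_{|c|}.$$

Here $c$ runs over the cycles of $\sigma^{-1}\tau$, including fixed points, and $|c|$ is the length of $c$. For positive $w$ we have $\mathbf W_d(w)^{\odot x}=\mathbf W_d(w^x)$.

The following estimate reflects the signed action of $S_d$ on a tensor power [12]. The case $w_\ell=N$ is the classical rank bound for the Gram matrix of permutation operators [11]. We include a direct proof.

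*Lemma 3:* Suppose that $w_\ell=\sum_{a=1}^N\epsilon_a\theta_a^\ell$ for all $\ell\geq1$, where $\epsilon_a\in\{\pm1\}$ and $\theta_a\in\mathbb C$. Then $\operatorname{rank}(\mathbf W_d(w))\le N^{2d}$.

*Proof:* Put $\pi=\sigma^{-1}\tau$ and expand the product. Its terms correspond to the maps $f:[d]\to[N]$ that are constant on the cycles of $\pi$, that is, to the maps with $f\circ\sigma^{-1}=f\circ\tau^{-1}$.

Let $O_f=\{i:\epsilon_{f(i)}=-1\}$. The term of $f$ is $\prod_i\theta_{f(i)}$, multiplied by $-1$ for each cycle of $\pi$ inside $O_f$. It therefore equals $c_f\operatorname{sgn}(\pi|_{O_f})$, where $c_f=(-1)^{|O_f|}\prod_i\theta_{f(i)}$.

For $O\subseteq[d]$, let $s(\sigma,O)$ be $-1$ raised to the number of pairs $i<j$ in $O$ with $\sigma(i)>\sigma(j)$. If $\pi(O)=O$, then $\sigma(O)=\tau(O)$. Composing $\sigma|_O$ and $\tau|_O$ with the increasing bijection from this common image to $O$ shows that

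$$\operatorname{sgn}(\pi|_O)=s(\sigma,O)\,s(\tau,O).$$

For $f,f':[d]\to[N]$, define $u_{f,f'}(\sigma)$ to be $s(\sigma,O_f)$ if $f\circ\sigma^{-1}=f'$, and $0$ otherwise. Then

$$\mathbf W_d(w)_{\sigma,\tau}=\sum_{f,f'}c_f\,u_{f,f'}(\sigma)\,u_{f,f'}(\tau).$$

This expresses $\mathbf W_d(w)$ as a sum of $N^{2d}$ matrices of rank at most one. ■

*Theorem 3:* Let $n=d!$, let $\varphi=(1+\sqrt5)/2$, and let $\delta=4\ln\varphi$. There are nonsingular positive symmetric $n\times n$ matrices $\mathbf B_1,\mathbf B_2$ such that

$$\operatorname{rank}(\mathbf B_1^{\odot\ln a})\le a^{2d}\quad\text{for every integer }a\ge1,\tag{9}$$

$$\operatorname{rank}(\mathbf B_2^{\odot j\delta})\le81^{|j|d}\quad\text{for every }j\in\mathbb Z.\tag{10}$$

For fixed $a$ and $j$, these bounds are $n^{O(1/\ln\ln n)}$. If $\alpha=\ln b/\ln a$ with integers $a,b\ge2$, or if $\alpha$ is a nonzero rational number, then there is $c_\alpha>0$ such that, for all large $k$,

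$$R_\alpha(k,k)\ge k^{c_\alpha\ln\ln k}.\tag{11}$$

*Proof:* Consider any sequence $\lambda(\ell)\in\{-1,0,1\}$ with $\lambda(1)=1$, and put $w_\ell=z^{\lambda(\ell)}$. The diagonal entries of $\mathbf W_d(w)$ equal $z^d$. The other entries are powers of $z$ with exponent at most $d-1$. The determinant is thus a Laurent polynomial with integer coefficients and leading term $z^{dn}$. It does not vanish at the transcendental number $z=e$.

Let $\mathbf B_1$ be the matrix obtained from $z=e$ and $\lambda\equiv1$. Its point-wise power $\ln a$ corresponds to the constant sequence $w_\ell=a$. Lemma 3, with $N=a$ and all signs and bases equal to $1$, gives (9).

Let $\mathbf B_2$ be obtained from $z=e$ and

$$\lambda(\ell)=\begin{cases}1,&\ell\equiv\pm1\pmod5,\\-1,&\ell\equiv\pm2\pmod5,\\0,&\ell\equiv0\pmod5.\end{cases}$$

Its point-wise power $j\delta$ corresponds to $w_\ell=\varphi^{4j\lambda(\ell)}$. For $\omega=e^{2\pi i/5}$ we have $\omega^2+\omega^3-1=-\varphi^2$ and $\omega+\omega^4-1=-\varphi^{-2}$. Checking the residues of $\ell$ modulo $5$ gives

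$$(\omega^{2\ell}+\omega^{3\ell}-1)^2=\varphi^{4\lambda(\ell)},\qquad(\omega^{\ell}+\omega^{4\ell}-1)^2=\varphi^{-4\lambda(\ell)}.$$

(The two trinomials are a classical pair of mutually inverse units in the integral group ring of $\mathbb Z_5$.) Raise the first identity to the power $j$ if $j\ge0$, and the second to the power $-j$ otherwise. This writes $w_\ell$ in the form required by Lemma 3 with $N=9^{|j|}$, and (10) follows.

Since $d!\ge(d/e)^d$ and $\ln\ln n\le2\ln d$, we have $C^d=n^{O(1/\ln\ln n)}$ for each fixed $C>1$. For each $\alpha$ in the statement, (9) or (10) provides an integer $C\ge2$ with $R_\alpha(C^d,C^d)\ge d!$ for all $d$. Taking $d=\lfloor\ln k/\ln C\rfloor$ gives (11). ■

*Remark 2:* The algorithm of [1] looks for an arithmetic progression of length at least three among the roots of $T_{\mathbf B}$. By (9), the roots of $T_{\mathbf B_1}$ include $0,\ln a,2\ln a$ for every prime $a$ with $a^4<d/e$. The steps of these progressions are pairwise incommensurable, and their number is unbounded. For fixed $a$, the step $\ln a$ yields a true explanation of $\mathbf B_1$ of rank $n^{o(1)}$. The ambiguity therefore lies in the model, and better root finding cannot remove it.

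*Remark 3:* Taking $j=\pm1$ in (10) gives a positive matrix of full generic rank such that the matrix and its point-wise reciprocal both have rank $n^{o(1)}$. By Theorem 1, this cannot happen when $-1$ is replaced by an exponentially transcendental number, however close to $-1$.

### D. Locating the Exceptional Exponents

All the exponents in Theorem 3 belong to

$$\mathcal L=\{\ln b/\ln a:\ a,b\text{ positive algebraic numbers},\ a\ne1\},$$

a set which contains $\mathbb Q$. Schanuel's conjecture states that $\operatorname{td}(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})\ge m$ whenever $x_1,\dots,x_m$ are linearly independent over $\mathbb Q$. The next theorem is our only conditional result, and it needs the conjecture only for real $x_i$.

*Theorem 4:* Assume Schanuel's conjecture, and let $\alpha$ be real.

1. If $\alpha$ is algebraic and irrational, then $R_\alpha(k,r)\le kr$.
2. If $\alpha\notin\mathcal L$, then $R_\alpha(k,r)\le kr\max\{k,r\}$.

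*Proof:* Let $K=\mathbb Q(\alpha)$. For a finite-dimensional $\mathbb Q$-subspace $U\subset\mathbb R$, let $\kappa(U)$ be the $K$-dimension of its $K$-span. Let $\eta(U)$ be the transcendence degree of $\mathbb Q(e^u:u\in U)$. The field $\mathbb Q(U)$ has transcendence degree at most $\kappa(U)+\operatorname{td}(\alpha)$. The conjecture, applied to a basis of $U$, therefore gives

$$\eta(U)\ge\dim_{\mathbb Q}U-\kappa(U)-\operatorname{td}(\alpha).\tag{12}$$

Let $y\in\mathbb R_{>0}^m$ be multiplicatively independent, and let $V$ be the $\mathbb Q$-span of the $\ln y_i$. Then $\dim_{\mathbb Q}V=m$, $\eta(V)=\operatorname{td}(y)$, $\eta(\alpha V)=\operatorname{td}(y^\alpha)$, and $\kappa(V+\alpha V)=\kappa(V)$.

Suppose first that $\alpha$ is algebraic and irrational. The fields generated by $e^V$ and by $e^{\alpha V}$ both contain the field generated by $e^{V\cap\alpha V}$. Subadditivity of transcendence degree over this common subfield, followed by (12), yields

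$$\eta(V)+\eta(\alpha V)\ge\eta(V+\alpha V)+\eta(V\cap\alpha V)\ge2m-\kappa(V)-\kappa(V\cap\alpha V).$$

Choose a maximal $K$-independent family $v_1,\dots,v_s$ in $V\cap\alpha V$. Extend it to a maximal $K$-independent family $v_1,\dots,v_{\kappa(V)}$ in $V$. The numbers

$$v_1,\dots,v_{\kappa(V)},\ \alpha^{-1}v_1,\dots,\alpha^{-1}v_s$$

lie in $V$, and they are $\mathbb Q$-independent because $\alpha$ is irrational. Hence $\kappa(V)+\kappa(V\cap\alpha V)\le m$, and so $\operatorname{td}(y)+\operatorname{td}(y^\alpha)\ge m$. Lemma 2 now gives part 1.

For part 2, it remains to treat transcendental $\alpha$. We use a dimension count that also appears in [7]. Put $V_j=V+\alpha V+\dots+\alpha^jV$. For $j\ge1$, multiplication by $\alpha$ maps $V_j/V_{j-1}$ onto $V_{j+1}/V_j$. Also, if the $v_i\in V$ are $K$-independent, then the products $\alpha^lv_i$ are $\mathbb Q$-independent. Thus

$$(j+1)\,\kappa(V)\le\dim_{\mathbb Q}V_j\le m+j(\dim_{\mathbb Q}V_1-m).$$

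Letting $j\to\infty$ gives $\dim_{\mathbb Q}V_1\ge m+\kappa(V)$. By (12),

$$\operatorname{td}(y)+\operatorname{td}(y^\alpha)\ge\eta(V_1)\ge m-1.$$

So (4) is never strict. If $R_\alpha(k,r)>kr\max\{k,r\}$, Lemma 2 must then give $m=1$. In that case $y_1\ne1$, and both $y_1$ and $y_1^\alpha$ are algebraic. This means that $\alpha\in\mathcal L$. ■

*Remark 4:* Any proof of such a bound has arithmetic consequences. By Theorem 3, a polynomial bound on $R_\alpha$ for a given $\alpha>0$ implies that $a^\alpha$ is not an integer for any integer $a\ge2$. To our knowledge, this is open even for $\alpha=\pi$.

## IV. Numerical Results

The values in this section follow directly from the formulas above, and no simulation is involved.

The construction of Theorem 2 is effective at small sizes. The root of (7) is $t=1/2$ for $\alpha=2$, and $t=3-\sqrt7$ for $\alpha=-1$. For any prescribed $\alpha\notin\{0,1\}$, the choice $q=10$ gives a nonsingular $100\times100$ matrix with two explanations of rank at most $30$ whose exponents have ratio $\alpha$.

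The estimates of Theorem 3 are asymptotic in nature. For $\alpha=\ln3/\ln2$, the product of the two bounds in (9) is $36^d$. This is smaller than $d!$ for all $d\ge98$, so (2) fails for these $d$. At $d=1000$, the two ranks are below $n^{0.24}$ and $n^{0.38}$.

## V. Conclusion

For all ratios outside a fixed countable set, two point-wise powers of a nonsingular nonnegative $n\times n$ matrix have ranks whose product is at least $n$. By (8), this cannot be improved by more than a constant factor. For nonzero rational ratios, and for quotients of logarithms of integers greater than one, no polynomial bound holds. Under Schanuel's conjecture, a polynomial bound holds for every ratio outside $\mathcal L$.

Three questions remain open. Theorem 1 does not cover any familiar constant, and for $\sqrt2$ our bound is conditional. We do not know whether the factor $\max\{k,r\}$ in Theorem 4 is needed. Finally, we do not know whether polynomial bounds fail at every nonzero element of $\mathcal L$; the ratio $-\ln3/\ln2$ is a first test case.

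## References

[1] A. Amini, A. Karbasi, and F. Marvasti, "Low-rank matrix approximation using point-wise operators," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[2] D. Guillot, A. Khare, and B. Rajaratnam, "Preserving positivity for rank-constrained matrices," *Trans. Amer. Math. Soc.*, vol. 369, 2017. arXiv:1406.0042.

[3] T. Jain, "Hadamard powers of some positive matrices," *Linear Algebra Appl.*, vol. 528, 2017. arXiv:1803.06803.

[4] B. Horvat, A. Orbanić, and I. Kavkler, "Completing the rank identity for Hadamard powers of Euclidean distance matrices," arXiv:2607.09671, 2026.

[5] J. Park, "Finite-rank rigidity and Nash-curve discreteness for correlation potentials," arXiv:2610.40475, 2026.

[6] B. Bukh, "Ranks of matrices with few distinct entries," *Israel J. Math.*, vol. 222, 2017.

[7] M. Bays, J. Kirby, and A. J. Wilkie, "A Schanuel property for exponentially transcendental powers," *Bull. London Math. Soc.*, vol. 42, 2010. arXiv:0810.4457.

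[8] C. Bocci, E. Carlini, and J. Kileel, "Hadamard products of linear spaces," *J. Algebra*, vol. 448, 2016. arXiv:1504.04301.

[9] J. Draisma, J. Rau, and C. H. Yuen, "The dimension of an amoeba," *Bull. London Math. Soc.*, vol. 52, 2020. arXiv:1812.08149.

[10] R. C. Bose, "Strongly regular graphs, partial geometries and partially balanced designs," *Pacific J. Math.*, vol. 13, 1963.

[11] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.*, vol. 264, 2006.

[12] A. Berele and A. Regev, "Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras," *Adv. Math.*, vol. 64, 1987.

[13] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

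[14] I. J. Schoenberg, "On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space," *Ann. of Math.*, vol. 38, 1937.

[15] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.
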